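# Ant Colony Optimization and Approximate Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ant colony algorithm MMAS\* builds a cut of a weighted graph by contracting random edges until two components remain. Suppose that edges are chosen in proportion to weight times pheromone, and that the ratio of the pheromone bounds is a constant $c$. Kötzing, Lehre, Neumann and Oliveto showed that a minimum cut is then found in $O(n^{2c})$ expected iterations. We ask how long it takes to get within a factor $r$ of the minimum. For all constants $c,r\ge 1$, the worst-case answer is $n^{2c/r}$, up to polylogarithmic factors. In particular, for constant $r$, one unmodified run of Karger's contraction algorithm returns an $r$-approximate minimum cut with probability at least $n^{-2/r}/\mathrm{polylog}(n)$.

The main tool is a new bound on the number of cuts. Let $\lambda$ be the minimum cut weight. If the cuts $S$ of weight at most $(2\ln n)/t$ satisfy $\sum_S e^{-t\,w(S)}\le 1$, then for $\lambda\le x\le\lambda\ln n$ there are at most $e^{tx}(\ln n)^{O(x/\lambda)}$ cuts of weight at most $x$. The constant 2 is best possible.

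**Keywords:** Ant Colony Optimization, Min-cut, Approximation, Random Contraction

## 1. INTRODUCTION

Ant colony optimization (ACO) [7] builds solutions by a sequence of random choices, guided by heuristic information and by pheromone left on earlier solutions. Its runtime has been analyzed for shortest paths [3], minimum spanning trees [15] and minimum cuts [14]. These analyses measure the time until an optimum appears. Since a heuristic is often stopped earlier, one would also like to know how quickly the quality of its solutions improves.

For minimum cuts, Kötzing, Lehre, Neumann and Oliveto [14] studied an algorithm called MMAS\*, in which every ant grows a forest with two components. Without pheromone, an ant performs one run of Karger's contraction algorithm [10, 13], and it finds a minimum cut with probability $\Omega(n^{-2})$. If pheromone changes the attractiveness of an edge by at most a constant factor $c$, the expected optimization time is $O(n^{2c})$ [14].

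We ask how many ants are needed to obtain a cut of weight at most $r\lambda$, where $\lambda$ is the minimum cut weight. An argument of Karger [10, 11] suggests an answer for $c=1$. Either some component formed during a run has boundary weight at most $r\lambda$, or all boundaries stay large and the minimum cut survives with probability about $n^{-2/r}$. This gives an approximation algorithm that inspects every intermediate component. An ant, however, is evaluated only on its final cut, and a good component may be absorbed long before the end. One has to exclude that heavy cuts outlast the good ones by their sheer number. For the final cut and constant $r$, we know of no earlier general guarantee with a better exponent than the one for $r=1$.

We show that the worst-case expected time of MMAS\* is $n^{2c/r}$, up to polylogarithmic factors. This holds for all constants $c,r\ge1$, with the edge weights as heuristic information and heuristic exponent $\beta=1$. Thus the pheromone ratio and the approximation ratio cancel exactly in the exponent.

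The upper bound rests on a theorem about the number of cuts of weight at most $x$. The classical bounds $O(n^{2x/\lambda})$ [13] and $O(n^{\lfloor 2x/\lambda\rfloor})$ [12] use only $n$ and $x/\lambda$; see also [6]. They allow far too many heavy cuts for our purpose. Harris and Srinivasan [9] analyze contraction in terms of the expected number of failed cuts, a sum that already includes the heavy ones.

The closest result is due to Gupta, Harris, Lee and Li [8]. Let $\bar\lambda$ be the minimum $k$-cut weight divided by $k$, for fixed $k$. They show that $O(1)$ cuts are lighter than $\bar\lambda$ and $O(n)$ cuts are lighter than $2\bar\lambda$, and they deduce growth at the rate $n^{x/\bar\lambda}$. Our theorem applies to an arbitrary rate. It assumes essentially only that this rate is respected until the permitted number of cuts reaches $n^2$. In return, we lose a polylogarithmic factor that [8] does not lose.

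Section 2 describes the algorithm. Section 3 proves the counting theorem and the upper bound, and Section 4 gives graphs on which the exponent is attained.

## 2. THE ALGORITHM

Let $G=(V,E)$ be a connected graph on $n$ vertices with positive edge weights $w$. Parallel edges are allowed. A *cut* is a partition of $V$ into two nonempty sets, which we identify with the set of edges between them. Let $\lambda$ be the minimum cut weight and $N(x)$ the number of cuts of weight at most $x$. Throughout, $n$ is larger than a suitable absolute constant.

We use MMAS\* as defined in [14], with $\alpha\ge0$, $\beta=1$ and pheromone bounds $0<\ell\le h$. In [14], pheromone lies on the arcs of a construction graph, but its value depends only on the edge of $G$ to which an arc leads. We therefore attach it to that edge.

**Algorithm 1: Construct$(G,\tau)$**

1. Set $F\leftarrow\emptyset$.
2. Repeat $n-2$ times: among the edges $f$ joining two components of $(V,F)$, choose one with probability proportional to $\tau(f)^\alpha w(f)$, and add it to $F$.
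3. Return $F$. Its cut is the one between the two components of $(V,F)$.

**Algorithm 2: MMAS\***

1. Give all edges the same pheromone, and set $F^*\leftarrow$ Construct$(G,\tau)$.
2. Set $\tau(f)\leftarrow h$ for $f\in F^*$ and $\tau(f)\leftarrow\ell$ for all other edges.
3. Set $F\leftarrow$ Construct$(G,\tau)$. If the cut of $F$ is lighter than that of $F^*$, set $F^*\leftarrow F$. Go to 2.

Put $c=(h/\ell)^\alpha$. The *$r$-approximation time* is the number of calls of Construct until the cut of $F^*$ has weight at most $r\lambda$.

After rescaling, every call chooses edges in proportion to *effective weights* $\tilde w$ that satisfy
$$w\le \tilde w\le c\,w. \tag{1}$$
This is the only property of the pheromone used in our upper bound. We will apply the following estimate from [14] to the last steps of an ant.

**LEMMA 1 ([14]).** *On a graph with $k\ge 2$ vertices, and under (1), Construct returns any given minimum cut with probability at least $k^{-2c}$.*

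PROOF. Let the cut have weight $y$. If $i$ components remain and no edge of the cut has been chosen, then the available edges outside the cut have weight at least $(i/2-1)y$. The next step avoids the cut with probability at least $(i-2)/(i-2+2c)$. Since $1+2c/j\le(1+1/j)^{2c}$, the product over $3\le i\le k$ is at least $(k-1)^{-2c}$. ∎

We also use the standard description of contraction in continuous time. Every edge $f$ has an independent exponential clock of rate $\tilde w(f)$. The ant considers the edges in the order in which they ring and takes those that join two components. Let $\kappa(s)$ be the number of components of the graph on $V$ formed by the edges that have rung by time $s$. A cut $S$ is *alive* at time $s$ if none of its edges has rung, which has probability $e^{-s\tilde w(S)}$.

## 3. UPPER BOUNDS

Our main result concerns a single ant. In this section, all constants hidden in $O(\cdot)$ are absolute.

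**THEOREM 1.** *Let $1\le c,r\le\ln n$. Under (1), Construct returns a cut of weight at most $r\lambda$ with probability at least $n^{-2c/r}(\ln n)^{-O(c+r)}$.*

The bound holds in every iteration, whatever happened before. This gives the following.

**COROLLARY 1.** *Let $\beta=1$ and $1\le c,r\le\ln n$. On every connected weighted graph, the expected $r$-approximation time of MMAS\* is at most $n^{2c/r}(\ln n)^{O(c+r)}$.*

To prove Theorem 1 we look at the process at time $(2\ln n)/(r\lambda)$. A minimum cut is then alive with probability at least $n^{-2c/r}$. If few components remain, Lemma 1 finishes the run. If many remain, we must show that cuts of weight at most $r\lambda$ are responsible. This is the purpose of the next theorem.

Call a cut $S$ *$t$-light* if $t\,w(S)\le2\ln n$, that is, if $e^{-t\,w(S)}\ge n^{-2}$.

**THEOREM 2.** *There is an absolute constant $a$ with the following property. If $t>0$ and*
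$$\sum_{S\ t\text{-light}}e^{-t\,w(S)}\le1, \tag{2}$$
*then $N(x)\le e^{tx}(\ln n)^{ax/\lambda}$ for all $\lambda\le x\le\lambda\ln n$.*

The constant 2 in the definition of light cuts cannot be replaced by $2-\varepsilon$. On the cycle with unit weights and $t=(1-\varepsilon/4)\ln n$, no cut would be light. Yet $N(2)=\binom n2$, while $e^{2t}=n^{2-\varepsilon/2}$.

### 3.1 Upper Bounds on the Number of Cuts

We will describe cuts by small sets of edges of an auxiliary tree. Suppose that two such sets lie in the same region of the tree and look alike from outside. Their symmetric difference then describes a cut whose weight is at most about the sum of their local weights. Hence many cheap alternatives in a region produce quadratically many light cuts. The contribution of these alternatives is therefore bounded by the square root of that region's share of the sum (2). A cut that can vary in two regions receives two square roots, and such products can be summed over all regions.

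We need the following known results.

**THEOREM 3 ([13]).** *If all cuts of a graph on $k$ vertices have weight at least $\lambda$, and $x\ge\lambda$, then at most $k^{\lceil 2x/\lambda\rceil}\le k^{3x/\lambda}$ cuts have weight at most $x$.*

**THEOREM 4 ([1, 5]).** *Consider a connected graph with at most $n$ vertices and positive edge lengths.*

1. *It has a spanning subgraph that preserves all distances within a factor $O(\log n)$ and whose total length is $O(1)$ times that of a minimum spanning tree [5].*
2. *It has a random spanning tree in which the expected distance of every pair of vertices is $O(\log n\log\log n)$ times their distance in the graph [1].*

Bartal, Filtser and Neiman [4] combine results of these two kinds to obtain light trees of low distortion. Describing cuts by a few tree edges goes back to Karger [12], and the connection between distances in trees and loads to Räcke [16].

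A *quotient* $H$ of $G$ is obtained by identifying vertices, adjacent or not, and deleting loops. Every cut of $H$ is a cut of $G$ of the same weight. Let $T$ be a tree on the vertices of $H$, whose edges need not belong to $H$. For an edge $f$ of $H$, let $P_f$ be the set of tree edges on the path between its ends. For $A\subseteq E(T)$ put
$$\delta(A)=\{f:\ |P_f\cap A|\text{ is odd}\},\qquad w(A)=w(\delta(A)).$$
If $A\ne\emptyset$, then $\delta(A)$ is the unique cut crossed by exactly the tree edges in $A$. Thus the nonempty sets $A$ correspond bijectively to the cuts of $H$. Moreover, $\delta(A\triangle A')=\delta(A)\triangle\delta(A')$. The *load* of a tree edge $g$ is $w(\{g\})$, the total weight of the edges $f$ with $g\in P_f$.

**PROPOSITION 1.** *Let $x\ge\lambda$. There are a quotient $H$ of $G$ and a tree $T$ on its vertices such that all loads are $O(x\log^3n)$, and at least $N(x)/2$ nonempty sets $A\subseteq E(T)$ satisfy $w(A)\le x$ and $|A|=O(x/\lambda)$.*

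PROOF. Let $S$ be uniformly random among the cuts of weight at most $x$. Let $u(v,v')$ be the probability that $S$ separates $v$ and $v'$. After identifying vertices at distance zero, $u$ is a metric, and
$$\sum_f w(f)u(f)=\mathrm E[w(S)]\le x.$$

Let $k(z)$ be the number of components formed by all pairs at distance at most $z$. If $k(z)\ge2$, the edges between these components have total weight at least $k(z)\lambda/2$, and each has $u(f)>z$. By Kruskal's algorithm, a minimum spanning tree of the metric therefore has length
$$\int_0^\infty(k(z)-1)\,dz\le\frac2\lambda\int_0^\infty w(\{f:u(f)>z\})\,dz\le\frac{2x}\lambda .$$

Apply part 1 of Theorem 4 to the complete graph with lengths $u$, and part 2 to the resulting subgraph. Some outcome $T$ satisfies
$$\sum_{g\in E(T)}u(g)=O(x/\lambda),\qquad \sum_f w(f)\sum_{g\in P_f}u(g)=O(x\log^3n).$$
The first sum is the expected number of tree edges crossing $S$. The second is their expected total load. By Markov's inequality, with probability at least $1/2$ neither quantity exceeds four times its expectation.

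Now identify the ends of every tree edge whose load exceeds four times the second sum. This preserves the cuts just selected and the loads of the remaining tree edges. ∎

For Propositions 2 to 4, fix a quotient $H$, a tree $T$ on its vertices, and an integer $q\ge\max\{50,\log_2n+2\}$. Assume that all loads are at most $q$ and that (2) holds with $t=1$. We identify subtrees with their edge sets.

**DEFINITION 1.** The *cells* are defined recursively, starting with $T$. In a cell $U$ with at least two edges, choose a centroid, that is, a vertex whose removal leaves components with at most half the vertices each. The *children* of $U$ are its branches at the centroid, each including its edge to the centroid. They are again cells.

An edge $f$ of $H$ is *inner* for $U$ if $P_f\subseteq U$. It *straddles* $U$ if $P_f$ has edges both inside and outside $U$. For $A\subseteq U$, let $w_U(A)$ be the weight of the inner edges of $U$ that belong to $\delta(A)$. Finally, put
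$$p(U)=\sum_{\substack{\emptyset\ne A\subseteq U\\ w(A)\le2\ln n}}e^{-w(A)},\qquad \mu(U)=p(U)+\frac{|U|}n .$$

A child of $U$ has at most $(|U|+1)/2$ edges, so there are at most $q$ levels of cells. Cells on the same level are edge-disjoint. Consequently,
$$\mu(U)\le2,\qquad \sum_{U'\text{ child of }U}\mu(U')\le\mu(U),\qquad \sum_{\text{cells }U'\subseteq U}\mu(U')\le q\,\mu(U). \tag{3}$$
Also $w_T=w$, and $w_U(A)\ge w_{U'}(A)$ whenever $A\subseteq U'\subseteq U$.

A vertex of $U$ incident with a tree edge outside $U$ is the centroid of a proper ancestor of $U$, and it is a leaf of $U$. There are at most $q$ such vertices. The path of a straddling edge uses the unique edge of $U$ at one of them. Hence the edges straddling $U$ have total weight at most $q^2$.

**PROPOSITION 2.** *For every cell $U$ and $1\le j\le q$ there is a family $X_j(U)$ of at most $q^{10j}$ subsets of $U$ of size $j$ such that*
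$$\sum_{\substack{A\subseteq U,\ |A|=j,\ A\notin X_j(U)\\ w_U(A)\le\ln n-1}}e^{-w_U(A)}\le q^{10j}\sqrt{p(U)} .$$

We call the members of $X_j(U)$ *exceptional* for $U$.

PROOF. Root $T$ and list its vertices in depth-first preorder. The vertices below a tree edge $g$ form an interval $I_g$, which is the difference of two prefixes of the list. An edge belongs to $\delta(\{g\})$ exactly if one of its ends lies in $I_g$ and the other does not.

Give each vertex a mass equal to the weight of the incident edges that straddle $U$. The total mass is at most $2q^2$. The *color* of $g$ is the pair of masses of its two prefixes, each rounded down to a multiple of $1/q$. There are at most $(2q^3+1)^2\le q^7$ colors. If $g$ and $g'$ have the same color, then $I_g\triangle I_{g'}$ has mass at most $2/q$. The straddling edges in $\delta(\{g\})\triangle\delta(\{g'\})$ then have weight at most $2/q$.

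Divide the sets $A\subseteq U$ with $|A|=j$ and $w_U(A)\le\ln n-1$ into classes, according to their multiset of colors and the integer $i=\lfloor w_U(A)\rfloor$. There are at most $q^{7j+1}\le q^{8j}$ classes.

Let $A$ and $A'$ belong to one class, and match their elements by color. The straddling edges in $\delta(A\triangle A')$ have weight at most $2j/q\le2$. All other edges of $\delta(A\triangle A')$ are inner. Therefore
$$w(A\triangle A')\le w_U(A)+w_U(A')+2\le\min\{2\ln n,\ 2i+4\}. \tag{4}$$

Let $X_j(U)$ be the union of the classes with at most $(2j)^j$ members. It has at most $q^{8j}(2j)^j\le q^{10j}$ members.

Consider a larger class $\mathcal A$, and write $\mathcal A_K=\{A\in\mathcal A:K\subseteq A\}$. As in proofs of the sunflower lemma (see [2]), choose an inclusion-maximal set $K$ with
$$|\mathcal A_K|\ge|\mathcal A|\,(2j)^{-|K|}.$$
The empty set satisfies this inequality, and every set satisfying it has size at most $j$. Since $|\mathcal A|>(2j)^j$, we have $|\mathcal A_K|>1$, and so $|K|<j$.

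By maximality, a tree edge outside $K$ lies in fewer than $|\mathcal A_K|/(2j)$ members of $\mathcal A_K$. Thus at least $|\mathcal A_K|^2/2$ ordered pairs $A,A'\in\mathcal A_K$ have $A\cap A'=K$. For such a pair, $A\triangle A'$ is a nonempty subset of $U$ with at most $2j$ elements. Each such subset arises from at most $4^j$ pairs. By (4),
$$p(U)\ge\frac{|\mathcal A_K|^2}{2\cdot4^j}\,e^{-2i-4}.$$
It follows that
$$\sum_{A\in\mathcal A}e^{-w_U(A)}\le(2j)^j\,|\mathcal A_K|\,e^{-i}\le11\,(4j)^j\sqrt{p(U)}\le q^{2j}\sqrt{p(U)}.$$
Summing over the classes proves the claim. ∎

Next we break a set of tree edges into smaller sets whose local weights almost add up.

**DEFINITION 2.** Two children of $U$ are *linked* if the inner edges of $U$ whose paths have edges in both children have total weight at least $q^{-2}$. A *frame* at $U$ is either the pair $(U,U)$, or a set of $m\ge2$ children that is connected in the graph of links, listed as $(U_1,\dots,U_m)$ in some fixed order.

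A path with edges in two children uses the edges of both at the centroid, and it has no edge in a third child. Since loads are at most $q$, a child is linked to at most $q^3$ others. A connected set of $m$ children can be traversed by a walk of length $2(m-1)$ from any of its members. So a given child lies in at most $q^{6(m-1)}$ such sets. By (3), for every $m\ge2$,
$$\sum_{\text{frames }(U_1,\dots,U_m)\text{ at }U}\ \sum_{i=1}^m\mu(U_i)\le(q^{6(m-1)}+2)\,\mu(U)\le q^{6m}\mu(U). \tag{5}$$

**PROPOSITION 3.** *Let $2\le|A|\le q$, and let $U$ be the smallest cell containing $A$. There are a frame $(U_1,\dots,U_m)$ at $U$ and a partition of $A$ into nonempty sets $A_i\subseteq U_i$ such that*
$$w_U(A)\ge\sum_{i=1}^m w_{U_i}(A_i)-1.$$

PROOF. The set $A$ meets at least two and at most $q$ children of $U$. If these are connected in the graph of links, take them as the frame and put $A_i=A\cap U_i$. Their sets of inner edges are disjoint and consist of inner edges of $U$. An inner edge of $U_i$ lies in $\delta(A)$ exactly if it lies in $\delta(A_i)$. This gives the inequality.

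Otherwise, divide these children into two nonempty groups with no link between them. Let $A_1$ and $A_2$ be the corresponding parts of $A$, and take the frame $(U,U)$. There are at most $q^2/4$ pairs of children from different groups. Hence the inner edges of $U$ in $\delta(A_1)\cap\delta(A_2)$ have weight at most $1/4$, and $w_U(A)\ge w_U(A_1)+w_U(A_2)-1/2$. ∎

**PROPOSITION 4.** *For $1\le j\le q$,*
$$\sum_{A\subseteq E(T),\ |A|=j}e^{-w(A)}\le q^{36j}.$$

PROOF. Put $Q=q^{18}$ and define
$$\Phi_j(U)=\sum_{A\subseteq U,\ |A|=j}\min\{e^{-w_U(A)},1/n\}.$$
We show by induction on $j$, for all cells simultaneously, that
$$\Phi_j(U)\le Q^{2j-1}\mu(U). \tag{6}$$

First we record a consequence of (6). Let $Z_j(U)$ be the sum of $e^{-w_U(A)}$ over all $A\subseteq U$ of size $j$. Let $R_j(U)$ be the same sum over the sets that are not exceptional. If $w_U(A)>\ln n-1$, then $e^{-w_U(A)}$ is at most $e$ times the term of $A$ in $\Phi_j(U)$. Proposition 2 therefore gives
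$$R_j(U)\le q^{10j}\sqrt{p(U)}+e\,\Phi_j(U).$$
We have $\mu(U)\le2$ and $|X_j(U)|\le q^{10j}\le Q^{2j-1}$. So (6) for a given $j$ implies
$$R_j(U)\le5\,Q^{2j-1}\sqrt{\mu(U)},\qquad Z_j(U)\le|X_j(U)|+R_j(U)\le9\,Q^{2j-1}. \tag{7}$$

For $j=1$, we have $\Phi_1(U)\le|U|/n\le\mu(U)$.

Let $j\ge2$. For each $A\subseteq U$ of size $j$, Proposition 3 provides a cell $U'\subseteq U$, a frame $(U_1,\dots,U_m)$ at $U'$, and parts $A_1,\dots,A_m$. The parts determine $A$, and their sizes $j_i<j$ add up to $j$. The term of $A$ in $\Phi_j(U)$ is at most $e$ times
$$\min\Big\{\prod_{i=1}^m e^{-w_{U_i}(A_i)},\ \frac1n\Big\}. \tag{8}$$

Fix $U'$, the frame and the sizes. We sum (8) over all tuples with $A_i\subseteq U_i$ and $|A_i|=j_i$, distinguishing two cases.

*At most one part is not exceptional for its cell.* Then, for some $i$, all parts other than $A_i$ are exceptional. Bounding their factors by 1 and using (6), these tuples contribute at most
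$$\sum_i\Phi_{j_i}(U_i)\prod_{k\ne i}|X_{j_k}(U_k)|\le Q^{2j-m}\sum_i\mu(U_i).$$

*At least two parts are not exceptional.* By (7), these tuples contribute at most
$$\sum_{i<k}R_{j_i}(U_i)R_{j_k}(U_k)\prod_{l\ne i,k}Z_{j_l}(U_l)\le9^mQ^{2j-m}\sum_{i<k}\sqrt{\mu(U_i)\mu(U_k)}.$$
The last sum is at most $\frac{m-1}2\sum_i\mu(U_i)$.

Including the factor $e$, the two cases together give at most
$$e\,m\,9^mQ^{2j-m}\sum_i\mu(U_i)\le q^mQ^{2j-m}\sum_i\mu(U_i).$$
There are at most $q^m$ choices of sizes. Summing over the frames by (5) and over $U'$ by (3), we obtain
$$\Phi_j(U)\le\mu(U)\sum_{m\ge2}q^{8m+1}Q^{2j-m}=Q^{2j-1}\mu(U)\sum_{m\ge2}q^{19-10m}\le Q^{2j-1}\mu(U).$$
This proves (6). The proposition follows from (7) with $U=T$. ∎

PROOF OF THEOREM 2. Multiplying all weights by $t$, we may assume $t=1$. If $\lambda>3\ln n$, Theorem 3 gives $N(x)\le n^{3x/\lambda}\le e^x$.

Otherwise $x\le3\ln^2n$. Take $H$ and $T$ from Proposition 1, and let the integer $J=O(x/\lambda)$ bound the sizes of the sets given there. All loads are $O(\log^5n)$, and $J=O(\log n)$. So we can choose an admissible $q=O(\log^5n)$ with $q\ge J$. Proposition 4 yields
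$$\tfrac12N(x)\,e^{-x}\le\sum_{j=1}^Jq^{36j}\le2q^{36J}=(\ln n)^{O(x/\lambda)}. \qquad ∎$$

### 3.2 Upper Bounds on the Approximation Time

Theorem 2 implies that, once the light cuts are expected to be gone, the contraction is almost complete.

**PROPOSITION 5.** *There is an absolute constant $b$ with the following property. If the clocks have rates $w$ and (2) holds, then*
$$\mathrm E\big[\kappa\big(t+b\ln\ln n/\lambda\big)\big]\le4 .$$

PROOF. List the cuts of weight at most $\lambda\ln n$ as $S_1,\dots,S_M$, in order of nondecreasing weight. By Theorem 3, $M\le n^{3\ln n}$. Put $t_1=t+a\ln\ln n/\lambda$. Theorem 2 gives $i\le N(w(S_i))\le e^{t_1w(S_i)}$. Hence
$$\sum_{i=1}^Me^{-t_1w(S_i)}\le\sum_{i=1}^M\frac1i\le1+3\ln^2n\le\ln^3n.$$
Let $Y(s)$ be the number of these cuts that are alive at time $s$. Every cut has weight at least $\lambda$, so $\mathrm E[Y(s)]\le1$ for all $s\ge t_2:=t_1+3\ln\ln n/\lambda$.

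If $\kappa(s)\ge2$, the boundary of each component is an alive cut, and no cut arises from more than two components. So in every case, at least $\kappa(s)-1-2Y(s)$ components have boundary weight above $\lambda\ln n$. Components merge at a rate equal to half the sum of their boundary weights. For $s\ge t_2$ we get
$$\frac{d}{ds}\mathrm E[\kappa(s)]\le-\frac{\lambda\ln n}2\big(\mathrm E[\kappa(s)]-3\big).$$
Therefore $\mathrm E[\kappa(t_2+2/\lambda)]\le3+ne^{-\ln n}=4$, and $b=a+5$ suffices. ∎

PROOF OF THEOREM 1. The clocks now have rates $\tilde w$. Put $B=\max\{c,r\}$ and $t_0=(2\ln n)/(r\lambda)$. Call a cut *good* if $\tilde w(S)\le r\lambda$. Let $t$ be the smallest number at least $t_0$ for which
$$\sum_{S\text{ good}}e^{-t\tilde w(S)}\le1. \tag{9}$$
By (1) and Theorem 3 there are at most $n^{3r}$ good cuts, each of effective weight at least $\lambda$. Hence $t\le3r\ln n/\lambda$.

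Since $t\ge t_0$, every cut that is $t$-light with respect to $\tilde w$ is good. Thus Proposition 5 applies to the weights $\tilde w$. Their minimum cut weight is at least $\lambda$, and $\kappa$ is nonincreasing. So at time $s=t+b\ln\ln n/\lambda$ we have $\mathrm E[\kappa(s)]\le4$. Note that $s\le4r\ln n/\lambda$.

Let $\mathcal S$ consist of the good cuts and one minimum cut $C$ with respect to $w$. Every $S\in\mathcal S$ has $w(S)\le r\lambda$ and $\tilde w(S)\le B\lambda$. If $t=t_0$, then $e^{-t\tilde w(C)}\ge n^{-2c/r}$. If $t>t_0$, then (9) holds with equality. In both cases,
$$\sum_{S\in\mathcal S}e^{-s\tilde w(S)}\ge n^{-2c/r}(\ln n)^{-bB}. \tag{10}$$

Fix $S\in\mathcal S$. Conditioning on $S$ being alive at time $s$ has the same effect as deleting its edges from those that have rung. Each deletion adds at most one component, and the expected number of deletions is at most $s\tilde w(S)$. With $k=\ln^4n$, it follows that
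$$\mathrm E[\kappa(s)\mid S\text{ alive}]\le4+4rB\ln n\le k/2.$$
By Markov's inequality,
$$\mathrm{Prob}[S\text{ is alive and }\kappa(s)\le k]\ge\tfrac12e^{-s\tilde w(S)}. \tag{11}$$

Let $\mathcal E$ be the event that $\kappa(s)\le k$ and some member of $\mathcal S$ is alive at time $s$. The alive cuts are exactly the cuts of the graph obtained by contracting the components. By Theorem 3, at most $k^{3r}$ members of $\mathcal S$ are alive when $\kappa(s)\le k$. Summing (11) over $\mathcal S$ and using (10) gives
$$\mathrm{Prob}[\mathcal E]\ge\tfrac12k^{-3r}\,n^{-2c/r}(\ln n)^{-bB}.$$

On $\mathcal E$, the contracted graph has between $2$ and $k$ vertices, and its minimum cut with respect to $w$ has weight at most $r\lambda$. The clocks are memoryless, so the rest of the run is a run of Construct on that graph. By Lemma 1 it returns this minimum cut with probability at least $k^{-2c}$. The total success probability is at least
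$$\tfrac12\,n^{-2c/r}(\ln n)^{-(bB+12r+8c)}. \qquad ∎$$

## 4. LOWER BOUNDS

To attain the exponent $2c/r$, we use a graph whose minimum cut is a single edge, so that pheromone reinforces all of it. The competing cuts are spread over many edges, and no forest can reinforce much of their weight.

**DEFINITION 3.** Let $k=\lceil\ln n\rceil$, $m=\lfloor(n-1)/k\rfloor$ and $y=\frac r2(1+1/k)$. The graph $G_{n,r}$ consists of a vertex $v$ and blocks $B_1,\dots,B_m$. The blocks have at least $k$ vertices each and $n-1$ vertices in total. In each block, $k$ vertices are marked. The edges are as follows.

- The vertices of each block are joined by a path whose edges have weight $r+1$.
- For each $i$ modulo $m$, a *bundle* of $k^2$ edges, each of weight $y/k^2$, joins all marked vertices of $B_i$ to all marked vertices of $B_{i+1}$.
- A *bridge* of weight 1 joins $v$ to a vertex of $B_1$.

A cut that splits a block has weight at least $r+1$. Any other cut that separates two blocks contains two bundles and has weight at least $2y>r$. Hence $\lambda=1$, and the bridge is the only cut of weight at most $r$.

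**THEOREM 5.** *Let $\beta=1$, and let $c,r\ge1$ be constants. The probability that the $r$-approximation time of MMAS\* on $G_{n,r}$ is at most $M$ is*
$$O\Big(\big(\tfrac{\log n}{n}\big)^{2/r}+M\big(\tfrac{\log n}{n}\big)^{2c/r}\Big).$$
*In particular, its expectation is $\Omega\big((n/\log n)^{2c/r}\big)$. The hidden constants depend on $c$ and $r$.*

PROOF. Suppose that the cut of $F^*$ is not the bridge. Then $F^*$ contains the bridge, since otherwise $\{v\}$ would be one of its two components. So the bridge has effective weight $c$.

A forest contains fewer than $2k$ edges of any bundle. Thus every bundle has effective weight at most $y'=y(1+2c/k)$.

Say that a bundle rings when its first edge does. The next ant returns the bridge as its cut only if all vertices other than $v$ become connected before the bridge rings. This requires at least $m-1$ bundles to ring before the bridge. While the bridge and exactly $i$ bundles have not rung, the next of them to ring is a bundle with probability at most $iy'/(iy'+c)$. With $\gamma=c/y'$, the success probability is therefore at most
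$$\prod_{i=2}^m\frac1{1+\gamma/i}\le\exp\Big(-\sum_{i=2}^m\Big(\frac\gamma i-\frac{\gamma^2}{2i^2}\Big)\Big)\le e^{\gamma+\gamma^2}m^{-\gamma}.$$
Since $\gamma=2c/r-O(1/\log n)$, this is $O((\log n/n)^{2c/r})$, whichever non-optimal forest $F^*$ is.

For the first ant, the same calculation applies with $c=1$. A union bound over the first $M$ ants gives the probability bound. Taking $M$ to be a small constant times $(n/\log n)^{2c/r}$ gives the bound on the expectation. ∎

Theorems 1 and 5 also determine what can be achieved with a given number of ants.

**COROLLARY 2.** *Let $\beta=1$, and let $c,r\ge1$ and $\theta>0$ be constants. Run MMAS\* for $\lceil n^\theta\rceil$ iterations.*

- *If $r>2c/\theta$, then on every connected weighted graph it finds a cut of weight at most $r\lambda$ with probability $1-o(1)$.*
- *If $r<2c/\theta$, then on $G_{n,r}$ it finds such a cut with probability $o(1)$.*

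## 5. CONCLUSIONS

For $\beta=1$ and constants $c,r\ge1$, the worst-case expected time of MMAS\* to approximate the minimum cut within a factor $r$ is $n^{2c/r}$, up to polylogarithmic factors. With $n^\theta$ ants and $0<\theta<2c$, the threshold for the guaranteed approximation ratio is $2c/\theta$. The upper bound applies to any update rule that keeps the pheromone on the edges between $\ell$ and $h$. Without pheromone, it shows that the final cut of the contraction algorithm already achieves the exponent that Karger obtained by inspecting all intermediate components.

The underlying reason is that cuts with survival probability at least $n^{-2}$ control the contraction process, up to a delay of $O(\log\log n/\lambda)$. We have not determined the polylogarithmic factors. In particular, we do not know whether the success probability of a single run without pheromone is $\Omega(n^{-2/r})$ for every constant $r>1$.
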